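# Bandwidth-Constrained Distributed Estimation With Preset Thresholds: Asymptotically Exact Minimax Error in Unknown Noise of Bounded Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a network of $N$ sensors, each of which compares one noisy observation of a parameter with preset thresholds and transmits one bit. The noise has zero mean and variance at most $\sigma^2$, and its distribution is otherwise unknown. The best scalar performance was previously known up to constant factors. We find the minimax mean squared error, up to a factor tending to one, in three settings: i) a scalar parameter with one threshold per sensor, for every range $L$ with $1\le L/\sigma\ll N$; ii) a scalar parameter with $K$ thresholds per sensor, where the error is $L\sigma/(\sqrt3KN)$ if $\ln N\ll L/(K\sigma)\ll N$ and $K$ is at most polynomial in $N$; and iii) a vector parameter of any fixed dimension, with one half-space per sensor and bounded noise covariance, when the range is a convex body dilated by a factor $\lambda$ with $\ln N\ll\lambda\ll N$. In the last setting, for a cubic range and an isotropic covariance bound, thresholding the coordinates separately attains the optimal constant if and only if the dimension is at most three.**

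***Index Terms*—Distributed parameter estimation, minimax estimation, one-bit quantization, wireless sensor networks.**

## I. Introduction

A comparator is the simplest converter that a wireless sensor can carry. If its threshold is set before sensing begins, the network also needs no feedback. It is therefore natural to ask how accurately such a network can estimate a parameter when the noise probability density function (pdf) is unknown.

Luo [2] constructed one-bit estimators for bounded noise. Ribeiro and Giannakis [1, Prop. 3 and (39)] integrated the empirical tail probabilities over a grid of thresholds. For observations in $(-T,T)$ and a pdf with bounded derivative, they bounded the mean squared error (mse) by $T^2/N$ plus a discretization term. They also proved consistency for unbounded noise, and suggested optimizing the threshold positions. Their bound does not decrease with the noise power, and has no accompanying converse.

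Exact asymptotic constants have since been obtained for known noise shapes [3], [4]. For unknown noise, the grid estimator is essentially the Spearman–Kärber estimator of bioassay [5], and designs tailored to a given distribution are studied in [6]. For bounded data, Suresh *et al.* [7] obtained an error proportional to the range times the mean deviation. Under a variance bound alone, Lau and Scarlett [8] found the optimal order for sequential protocols, which contains an unavoidable logarithm. Unrestricted quantizers attain this order without feedback; see, e.g., [9], [10].

The closest result to ours is [10]. It shows that restricting preset quantizers to unions of $s$ intervals adds a term of order $L\sigma\ln(1/\delta)/(s\epsilon^2)$ to the number of sensors needed for accuracy $\epsilon$ and confidence $1-\delta$. That result covers every moment order above one, but it is scalar and leaves the constants undetermined. Going beyond coordinatewise schemes is listed as an open direction in [8].

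We determine the leading constant of the minimax mse under a variance bound, and extend the theory to vectors. After formulating the problem (Section II), we show that a linear estimator on a nonuniform grid is asymptotically minimax for all ranges $1\le L/\sigma\ll N$ (Section III-A). We next find the mse constant in the tradeoff of [10], in the regime where the range term dominates (Section III-B). For vector parameters with a wide convex range, we identify the constant with the value of a hyperplane placement problem (Section IV-A), which we then examine for balls and cubes (Section IV-B). Section V concludes the paper.

## II. Problem Statement

Sensor $n$ observes
$$\mathbf x(n)=\boldsymbol\theta+\mathbf w(n)\in\mathbb R^M,\qquad n=1,\dots,N,$$
where $\boldsymbol\theta$ lies in a known set $\Theta$. The noise vectors are independent with a common law $P\in\mathcal W$. Here $\mathcal W$ is the class of all zero-mean laws with covariance at most a known matrix $\mathbf C\succ\mathbf 0$. For $M=1$ we write $\mathbf C=\sigma^2$. The sensor transmits
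$$b(n)=\mathbf 1\{\mathbf u_n^T\mathbf x(n)>\tau_n\},\qquad |\mathbf u_n|=1. \tag{1}$$
The half-spaces are chosen independently of the data, possibly at random, and are known to the fusion center. Our figure of merit is
$$R_N(\Theta):=\inf\ \sup_{\boldsymbol\theta\in\Theta,\ P\in\mathcal W}\mathrm E|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2,$$
where the infimum runs over all such quantizers and all estimators, biased or not.

For a real random variable $w$ with an independent copy $w'$, define
$$\varphi_w(t):=\Pr\{w>t\}\Pr\{w\le t\},\qquad G(w):=\int\varphi_w(t)\,dt=\tfrac12\mathrm E|w-w'|.$$
Thus $G$ is half the Gini mean difference, and it is concave in the law of $w$. If $Q$ is the quantile function of $w$, then $G=\int_0^1(2v-1)Q(v)\,dv$. The Cauchy–Schwarz inequality gives the classical bound [11]
$$G(w)\le\sqrt{\operatorname{var}(w)/3}, \tag{2}$$
with equality for uniform noise. A standard Gaussian has $G=1/\sqrt\pi$.

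All our converses use the following form of a standard bound on the mse through the Fisher information matrix (FIM).

*Lemma 1:* Suppose that for $|\mathbf h|\le\delta$ the measure $P_{\mathbf h}=(1+\mathbf h^T\mathbf s)P$ is a probability law with mean $\mathbf h$ and covariance at most $\mathbf C$, where the function $\mathbf s$ satisfies $|\mathbf h^T\mathbf s|\le\epsilon<1$. Let $\mathbf c$ be a random point whose $\delta$-ball lies in $\Theta$. Let $\bar{\mathbf F}$ be the FIM at $\mathbf h=\mathbf 0$ of one sensor's finite-valued message when $\mathbf x-\mathbf c\sim P_{\mathbf h}$ with $\mathbf c$ known, averaged over $\mathbf c$, the sensors, and the random quantizers. Then every estimator has worst case mse at least
$$\operatorname{tr}\left[\left(\frac{N}{1-\epsilon}\bar{\mathbf F}+\frac{\kappa}{\delta^2}\mathbf I\right)^{-1}\right],$$
where $\kappa$ depends only on $M$.

*Proof:* The message probabilities are affine in $\mathbf h$ and at least $1-\epsilon$ times their values at $\mathbf 0$. Hence the FIM at $\mathbf h$ is at most $(1-\epsilon)^{-1}$ times the FIM at $\mathbf 0$. The van Trees inequality [12] states that, for a smooth compactly supported prior, the Bayes error matrix dominates the inverse of the sum of the mean FIM and the prior's information matrix. Apply it given $\mathbf c$ and the quantizers, with a fixed radial prior of finite information scaled to radius $\delta$. Then average, using the convexity of $\mathbf F\mapsto\operatorname{tr}\mathbf F^{-1}$. □

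We also use Sion's theorem [13]. For a continuous function that is convex in one variable and concave in the other, both on convex sets, the infimum and maximum can be exchanged if the maximum is over a compact set.

## III. Scalar Parameter Estimation

Let $\Theta=[\Theta_1,\Theta_2]$ have length $L$, which may depend on $N$. The ratio $L^2/\sigma^2$ is the quantization signal-to-noise ratio of [1].

### A. One Threshold per Sensor

Take grid points $z_0<z_1<\cdots$, with cell lengths $d_k=z_k-z_{k-1}$. Give sensor $k$ the midpoint $\tau_k$ of cell $k$ as its threshold. As in [1] and [5], set
$$\hat\theta=z_0+\sum_k d_k\,b(k). \tag{3}$$
The mean of $\hat\theta$ is the expected value of the grid point nearest to $x$, and its variance is $\sum_k d_k^2\varphi_x(\tau_k)$.

Normalize $\sigma=1$, and fix $A\ge1$ and $0<\rho\le1$. Our grid has two parts.

- *Core cells*, of length at most $d$, partition $[\Theta_1-A,\Theta_2+A]$.
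- *Tail cells* have endpoints $\Theta_2+A_i$ and $\Theta_1-A_i$, where $A_i=A(1+\rho)^i$ and $0\le i\le\lceil\ln N/(2\ln(1+\rho))\rceil$.

As $\rho\to0$, there are $(1+o(1))\rho^{-1}\ln N$ tail cells. Geometric cells were used in [8] around an adaptively found center.

*Lemma 2:* The bias of (3) has magnitude at most $d/2+\rho/2+1/(4\sqrt N)$. The contributions of the core and tail cells to its variance satisfy
$$v_c\le d\left[G(w)+\frac d2\right],\qquad v_t\le\frac\rho2\left[\mathrm E(w^2-A^2)_++3\rho\right]. \tag{4}$$
If $r\ge d$ and the core cells with midpoints within $r$ of $\theta$ have length at most $d'$, then also
$$v_c\le d'[G(w)+d/2]+d/r. \tag{5}$$

*Proof:* The rounding error is at most $d/2$ in the core, $\rho|w|/2$ in a tail cell, and $(|w|-\sqrt N)_+$ beyond the grid. The bias bound follows from $(|w|-t)_+\le w^2/(4t)$.

Core cells whose midpoints lie in an interval of length $l$ have total length at most $l+d$. Since $\varphi_x(\tau)=\Pr\{x\le\tau<x'\}$,
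$$\sum_{\rm core}d_k\varphi_x(\tau_k)\le\mathrm E[(x'-x+d)\mathbf 1\{x'>x\}]\le G(w)+d/2.$$
This gives the bound on $v_c$ in (4). Also, $\varphi_x(\tau)$ is at most the probability that $\tau$ lies between $\theta$ and $x$. So the terms of this sum with $|\tau_k-\theta|>r$ total at most $\mathrm E[(|w|-r+d)\mathbf 1\{|w|>r\}]\le1/r$, which proves (5).

Finally, $v_t\le\mathrm E\sum_{i\ge1}\rho^2A_{i-1}^2\mathbf 1\{|w|>A_{i-1}\}$. The geometric sum vanishes for $|w|\le A$, and is otherwise at most $(\rho/2)[(1+\rho)^2w^2-A^2]$. □

In the bounded setting of [1], no tail cells are needed. The same proof gives a finite-sample form of the classical Spearman–Kärber variance formula.

*Corollary 1:* If $|x(n)|\le T$, then (3) with $N$ equal cells on $[-T,T]$ satisfies
$$\mathrm E(\hat\theta-\theta)^2\le\frac{2T\,G(w)}{N}+\frac{3T^2}{N^2},\qquad G(w)\le\min\left\{\frac T2,\frac{\sigma}{\sqrt3}\right\}. \tag{6}$$

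Without bounded support, the designer must divide the sensors between core and tails, while the noise may divide its variance between them. Our first main result gives the value of this game.

*Proposition 1:* Let $N\to\infty$ with $L\ge\sigma$ and $L/\sigma=o(N)$. Then
$$R_N(\Theta)=\frac{1+o(1)}{N}\,\Psi\!\left(\frac{L\sigma}{\sqrt3},\ \frac{\sigma^2\ln N}{2}\right), \tag{7}$$
where
$$\Psi(a,\ell):=\max_{0\le y\le1}\left(\sqrt{ay}+\sqrt{\ell(1-y^2)}\right)^2 .$$
The estimator (3) with deterministic thresholds attains (7).

*Proof:* Put $\sigma=1$, $a=L/\sqrt3$, and $\ell=(\ln N)/2$. Note that $\Psi\ge\max\{a,\ell\}$. The function
$$f(\beta,y)=\frac{ay}{\beta}+\frac{\ell(1-y^2)}{1-\beta}$$
is convex in $\beta\in(0,1)$ and concave in $y\in[0,1]$. Hence $\inf_\beta\max_yf=\max_y\inf_\beta f=\Psi$. Fix a small $\epsilon>0$. Replacing a near-minimizer $\beta$ by $(1-2\epsilon)\beta+\epsilon$, we obtain $\beta\in[\epsilon,1-\epsilon]$ with $\max_yf\le(1+O(\epsilon))\Psi$.

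Take $A=\sqrt{\ln N}$, use $\lfloor\beta N\rfloor$ equal core cells, and spend the other sensors on the tails. Then
$$d=\frac{L+2A}{\lfloor\beta N\rfloor}\to0,\qquad \rho=(1+o(1))\frac{\ln N}{(1-\beta)N}.$$
For a given noise law, put $y^2=\mathrm E\min\{w^2,A^2\}$. Then $\mathrm E(w^2-A^2)_+\le1-y^2$. Applying (2) to the noise clipped at $\pm A$ gives
$$G(w)\le y/\sqrt3+\mathrm E(|w|-A)_+\le y/\sqrt3+1/(4A).$$
By Lemma 2, $N\,\mathrm E(\hat\theta-\theta)^2\le f(\beta,y)+o(a+\ell)$ uniformly in $\theta$ and $P$. Letting $\epsilon\to0$ proves the upper bound. The converse is in Appendix A. □

### B. Several Thresholds per Sensor

Now let each sensor hold up to $K$ preset comparators and transmit one bit computed from their outputs. Denote the minimax mse by $R_{N,K}$. Unions of at most $s$ intervals, as studied in [10], correspond to $K=2s$.

*Proposition 2:* Let $N\to\infty$ with $L\ge\sigma$ and $L/(K\sigma)=o(N)$.

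a) We have $R_{N,K}\ge(1-o(1))L\sigma/(\sqrt3KN)$. This holds even if all $K$ comparator outputs are transmitted.

b) If also $L/(K\sigma\ln N)\to\infty$ and $\ln K=O(\ln N)$, then
$$R_{N,K}=(1+o(1))\frac{L\sigma}{\sqrt3\,KN}.$$

*Proof:* Put $\sigma=1$. In Lemma 1, let $P$ be uniform on $[-\sqrt3,\sqrt3]$, $s(t)=t$, and $\delta=(L/(KN))^{1/4}\to0$. Let $c$ be uniform on $[\Theta_1+\delta,\Theta_2-\delta]$. The law $P_h$ has mean $h$ and second moment one. Define
$$q(t)=\int_t^\infty s\,dP=\frac{(3-t^2)_+}{4\sqrt3},\qquad\text{so that}\qquad\int q=1.$$

Suppose that a sensor's thresholds, shifted by $-c$, cut the support at $t_1<\dots<t_k$. Let $\mu_0<\dots<\mu_k$ be the midpoints of the resulting cells and $p_i$ their probabilities. By summation by parts, the Fisher information of the cell index is
$$\sum_{i=0}^kp_i\mu_i^2=\sum_{i=1}^kq(t_i)(\mu_i-\mu_{i-1})\le\sqrt3\sum_{i=1}^kq(t_i).$$
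Its average over $c$ is at most $\sqrt3K/(L-2\delta)$. Since $\delta^{-2}=o(KN/L)$, Lemma 1 gives a). Part b) is proved in Appendix B. □

### C. Practical Considerations

For a fixed range, (7) reduces to $\sigma^2\ln N/(2N)$. When $L/\sigma\gg\ln N$, it reduces to $L\sigma/(\sqrt3N)$. In between, the two costs do not simply add; for example, $\Psi(a,a)\approx2.49a$.

The leading term of (6) never exceeds the term $T^2/N$ of [1], and it requires no smoothness. For $T=50\sigma$ and $N=1000$, the bound of [1] is at least $2.5\sigma^2$, whereas (6) is below $0.066\sigma^2$. The noise in the proof of Proposition 2a) is eventually bounded by $2\sigma$. Taking $L=2T-4\sigma$ therefore shows that $2T\sigma/(\sqrt3N)$ is also asymptotically minimax in the bounded setting when $1\ll T/\sigma\ll N$.

## IV. Vector Parameter Generalization

### A. Convex Range and Colored Noise

Let $\Theta\subset\mathbb R^M$ be a convex body, i.e., a compact convex set with nonempty interior. Write $G_P(\mathbf u):=G(\mathbf u^T\mathbf w)$ for $\mathbf w\sim P$. Let $\mathcal W_+$ consist of the laws in $\mathcal W$ with nonsingular covariance.

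A *design* $\nu$ is a finite list of unit vectors $\mathbf u_j$ and continuous functions $g_j\ge0$ with $\sum_j\int g_j=1$. The function $g_j$ is the density of thresholds in direction $\mathbf u_j$. Define
$$\mathbf F_\nu(\boldsymbol\theta,P):=\sum_j\frac{g_j(\mathbf u_j^T\boldsymbol\theta)}{G_P(\mathbf u_j)}\mathbf u_j\mathbf u_j^T,\qquad V(\Theta):=\inf_\nu\sup_{\boldsymbol\theta\in\Theta,\ P\in\mathcal W_+}\operatorname{tr}\mathbf F_\nu^{-1}(\boldsymbol\theta,P), \tag{8}$$
where the trace is infinite for a singular matrix. The value $V$ is finite, monotone in $\Theta$, translation invariant, and homogeneous of degree one in $\Theta$.

*Proposition 3:* Fix $M$, $\mathbf C$, and a convex body $\Theta$. If $N\to\infty$ with $\lambda/\ln N\to\infty$ and $\lambda/N\to0$, then
$$R_N(\lambda\Theta)=(V(\Theta)+o(1))\frac{\lambda}{N}.$$
Deterministic half-spaces attain this value.

*Proof:* See Appendix C.

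The estimator applies (3) in each direction and combines the results with minimax weights. The converse has a difficulty that is absent when $M=1$. The projections of one distribution obey moment identities, the range conditions of the Radon transform [14]. The least favorable scalar perturbations in different directions therefore need not come from a single multivariate law. The next lemma shows that, for heavy-tailed noise, they can be made compatible at negligible cost.

*Lemma 3:* Let $P\in\mathcal W$ have a pdf $p(\mathbf x)\ge c(1+|\mathbf x|)^{-M-5/2}$ with $c>0$, and let $\eta>0$. There is a real Schwartz function $q$ on $\mathbb R^M$, with $\int q=1$, that has the following property. If $q_{\mathbf u}(t)$ is the integral of $q$ over $\{\mathbf u^T\mathbf x=t\}$ and $\iota(\mathbf u,t):=q_{\mathbf u}^2(t)/\varphi_{\mathbf u^T\mathbf w}(t)$, then
$$\int\iota(\mathbf u,t)\,dt\le\frac{1+\eta}{G_P(\mathbf u)}\ \text{ for all unit }\mathbf u,\qquad \sup_{\mathbf u}\int|t|\,\iota(\mathbf u,t)\,dt<\infty. \tag{9}$$

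*Proof:* Write $\varphi(\mathbf u,t)=\varphi_{\mathbf u^T\mathbf w}(t)$. This function is continuous and invariant under $(\mathbf u,t)\to(-\mathbf u,-t)$. By the hypothesis and Chebyshev's inequality, there are $c_1,c_2>0$ with
$$c_1(1+|t|)^{-5/2}\le\varphi(\mathbf u,t)\le c_2(1+|t|)^{-2}.$$
Truncate, smooth, symmetrize, and renormalize $\varphi/G_P$. This gives a smooth, compactly supported $r(\mathbf u,t)$ with the same invariance, such that for all $\mathbf u$,
$$\int r\,dt=1,\qquad\int \frac{r^2}{\varphi}\,dt\le\frac{1+\eta/2}{G_P(\mathbf u)}.$$

Let $\chi$ be a real even Schwartz function whose Fourier transform equals one near zero. Put $\chi_\epsilon(t)=\epsilon\chi(\epsilon t)$ and
$$r_\epsilon=r+\chi_\epsilon-\chi_\epsilon*r,$$
where the convolution is in $t$. Because $r$ has unit integral and compact support, the mean value theorem gives $|r_\epsilon-r|\le c_3\epsilon^2(1+\epsilon|t|)^{-2}$. Hence, uniformly in $\mathbf u$,
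$$\int\frac{(r_\epsilon-r)^2}{\varphi}\,dt=O\!\left(\epsilon^4\int\frac{(1+|t|)^{5/2}}{(1+\epsilon|t|)^4}\,dt\right)=O(\epsilon^{1/2}).$$
By Minkowski's inequality, we can fix $\epsilon$ so that $\int r_\epsilon^2/\varphi\,dt\le(1+\eta)/G_P(\mathbf u)$ for all $\mathbf u$.

The Fourier transform of $r_\epsilon$ in $t$ is $\hat r_\epsilon(\mathbf u,\omega)=\hat r+\hat\chi(\omega/\epsilon)(1-\hat r)$. It is smooth, decays rapidly with all its derivatives, and is invariant under $(\mathbf u,\omega)\to(-\mathbf u,-\omega)$. It also equals one for small $|\omega|$. Therefore $\hat q(\omega\mathbf u):=\hat r_\epsilon(\mathbf u,\omega)$ defines a Hermitian Schwartz function on $\mathbb R^M$ that equals one near the origin.

Its inverse transform $q$ is real and has unit integral. By the projection-slice theorem, $q_{\mathbf u}=r_\epsilon(\mathbf u,\cdot)$, which gives the first bound in (9). The second follows from the rapid decay of $r_\epsilon$. □

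We also need to pass from random designs to finite ones. Let $(\mathbf u,g)$ be a random pair, consisting of a unit vector and a continuous pdf with $\mathrm E\sup g<\infty$. Its matrix is
$$\mathbf F(\boldsymbol\theta,P):=\mathrm E\left[g(\mathbf u^T\boldsymbol\theta)\,\mathbf u\mathbf u^T/G_P(\mathbf u)\right].$$

*Lemma 4:* For each $\eta>0$ there is a finite set $\mathcal N\subset\mathcal W_+$ of laws satisfying the hypothesis of Lemma 3 such that, for every random pair and every convex body,
$$V(\Theta)\le(1+\eta)\max_{P\in\mathcal N}\sup_{\boldsymbol\theta\in\Theta}\operatorname{tr}\mathbf F^{-1}(\boldsymbol\theta,P).$$

*Proof:* Let $P_*\in\mathcal W_+$ be a scaled multivariate Student law with $5/2$ degrees of freedom. Put $\epsilon=\eta\min_{|\mathbf u|=1}G_{P_*}(\mathbf u)$. By (2), the functions $G_P$ are uniformly bounded seminorms, so they form a totally bounded family on the sphere. Choose a finite $\epsilon$-net $\{G_{P_i}\}$. We may assume that each $P_i$ has a pdf, by shrinking the noise slightly and adding a small Gaussian term.

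Let $\mathcal N$ consist of the mixtures $(P_i+\eta P_*)/(1+\eta)$. By concavity of $G$, each $P\in\mathcal W$ has some $P'\in\mathcal N$ with $G_P\le(1+\eta)G_{P'}$. Thus $\mathbf F_\nu(\boldsymbol\theta,P)\succeq\mathbf F_\nu(\boldsymbol\theta,P')/(1+\eta)$ for every design when $P\in\mathcal W_+$.

Now form designs from $J$ independent copies of $(\mathbf u,g/J)$. By the law of large numbers for random continuous functions on a compact set, their matrices converge to $\mathbf F$ uniformly on $\Theta\times\mathcal N$, almost surely. The claim follows. □

### B. Balls and Cubes

For known Gaussian noise, [1, Sec. V-A] thresholds the observations along $M$ orthogonal axes. For unknown noise and a wide range, the optimality of this choice depends on the dimension.

*Proposition 4:* Let $\mathbf C=\sigma^2\mathbf I$.

a) For an axis-parallel cube of side $L$, the infimum in (8) over designs using only the coordinate directions is $M^2L\sigma/\sqrt3$.

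b) If $M\le3$, and $\Theta$ contains a ball of diameter $L$ and lies in a cube of side $L$, then $V(\Theta)=M^2L\sigma/\sqrt3$.

c) If $M\ge4$ and $\Theta$ lies in a cube of side $L$, then $V(\Theta)<M^2L\sigma/\sqrt3$.

d) For a ball of radius $R$, we have $V=(1+O(M^{-1/2}))\sqrt2\,M^{3/2}R\sigma$ as $M\to\infty$.

*Proof:* See Appendix D.

## V. Conclusion

We determined the asymptotic minimax mse of preset threshold quantizers when only a bound on the noise variance is known. For scalars, a linear estimator on a grid with a uniform core and geometric tails is optimal throughout $1\le L/\sigma\ll N$. In the regime of Proposition 2b), $K$ comparators divide the error by $K$, and one transmitted bit retains the whole gain. For vectors with a wide convex range, the constant is (8), and oblique hyperplanes improve on coordinate thresholds for a cube from dimension four onward.

The constants remain undetermined when $L/\sigma$ is of order $N$, and for vectors when $\lambda=O(\ln N)$. Our converses concern preset comparators. For wide ranges, feedback or unrestricted quantizers achieve smaller errors [8]–[10].

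## Appendix

### A. Converse of Proposition 1

Put $\sigma=1$ and center $\Theta$ at zero. Along any subsequence with $L>\ln^2N$, we have $\Psi=(1+o(1))a$, and Proposition 2a) with $K=1$ applies. We may thus assume $1\le L\le\ln^2N$.

*1) The noise family:* Fix $y\in(0,1)$ and $\eta\in(0,1/8)$. Set
$$T_1=N^\eta,\qquad T_2=N^{1/2-\eta},\qquad\alpha=\frac{1-y^2}{2\ln(T_2/2)},\qquad v=2\alpha\ln\frac{T_2}{T_1}.$$
Note that $v$ tends to a positive limit. Let $P$ have density $\alpha|t|^{-3}$ on $2\le|t|\le T_2$. This part has mass $m\le\alpha/4\to0$. Spread the remaining mass uniformly on $|t|\le\sqrt3y$. The second moment of $P$ is then at most one. Define
$$s_1(t)=\frac{t\,\mathbf 1\{|t|\le\sqrt3y\}}{(1-m)y^2},\qquad s_2(t)=\frac{t\,\mathbf 1\{T_1\le|t|\le T_2\}}{v}.$$
Let $S=\sqrt{ay}+\sqrt{\ell(1-y^2)}$, $\omega=\sqrt{ay}/S$, and $s=\omega s_1+(1-\omega)s_2$.

The function $s$ is odd and $\int ts\,dP=1$. So $P_h=(1+hs)P$ has mean $h$ and the same second moment as $P$. With $\delta=N^{(\eta-1)/2}$, we have $\delta\sup|s|=O(N^{-\eta/2})$. Lemma 1 therefore applies with $c$ uniform on $[-L/2+\delta,L/2-\delta]$.

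*2) Information in one bit:* Put $q_i(t)=\int_t^\infty s_i\,dP$ and $\iota_i=q_i^2/\varphi$, where $\varphi$ is computed under $P$ and $0/0=0$. These functions are even. A threshold $\tau$ has Fisher information $(\omega\sqrt{\iota_1}+(1-\omega)\sqrt{\iota_2})^2$, evaluated at $\tau-c$.

We have $q_1(t)=(3y^2-t^2)_+/(4\sqrt3y^3)$. On the support of $q_1$, we have $\varphi(t)\ge(1-m)^2(3y^2-t^2)/(12y^2)$. Hence
$$\int\iota_1\,dt\le\frac{\sqrt3}{y(1-m)^2}. \tag{10}$$

For $T_1\le t<T_2$,
$$q_2(t)=\frac\alpha v\left(\frac1t-\frac1{T_2}\right),\qquad\varphi(t)\ge(1-m)\frac\alpha2\left(\frac1{t^2}-\frac1{T_2^2}\right).$$
For $|t|<T_1$, we have $q_2(t)=q_2(T_1)$ and $\varphi(t)\ge\varphi(T_1)$. It follows that, for all $t$,
$$\iota_2(t)\le\frac{2\alpha}{(1-m)v^2}\le\frac{1+o(1)}{(1-4\eta)^2\,\ell(1-y^2)}. \tag{11}$$
For $|t|\le\sqrt{T_1}$ and large $N$, we have $q_2\le\alpha/(vT_1)$ and $\varphi\ge\alpha/(4T_1)$. So $\iota_2=O(N^{-\eta})$ there.

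*3) Averaging over $c$:* Let $N$ be large. If $|\tau|\le\sqrt{T_1}/2$, then $|\tau-c|\le\sqrt{T_1}$. By (10) and Minkowski's inequality, the average information is at most
$$\left(\frac{(1+o(1))\,\omega}{\sqrt{ay}}+O(N^{-\eta/2})\right)^2=\frac{1+o(1)}{S^2},$$
where we used $S=O(\ln N)$. If $|\tau|>\sqrt{T_1}/2$, then $\iota_1(\tau-c)=0$, and (11) bounds the information by $(1+o(1))(1-4\eta)^{-2}S^{-2}$.

Since $\delta^{-2}=o(N/S^2)$, Lemma 1 gives $NR_N\ge(1-o(1))(1-4\eta)^2S^2$. The functions $y\mapsto S^2/(a+\ell)$ are equicontinuous, so finitely many fixed values of $y$ approximate $\Psi$ to any given relative accuracy. Letting $\eta\to0$ completes the proof. □

### B. Proof of Proposition 2b)

We borrow two ideas. Stored bits are decoded around a coarse estimate, as in [9], [10], and periodic functions are telescoped across scales, as in [9]. The exact constant comes from stratifying the finest scale and assigning almost all sensors to it.

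*1) Quantizers:* Put $\sigma=1$ and fix $\epsilon\in(0,1/4)$. Let $D=L/(K-2\epsilon)$ and $\mathcal J=[\Theta_1-\epsilon D,\Theta_2+\epsilon D]$, which has length $KD$. Let $\bar x$ be the point of $\mathcal J$ nearest to $x$, so that $|\bar x-\theta|\le|w|$. Put $D_i=3^iD$ for $0\le i\le H$, where $H=\lceil\log_3 2K\rceil=O(\ln N)$.

A level-$i$ sensor with offset $U$ has comparators at the points of $U+D_i\mathbb Z$ interior to $\mathcal J$. There are at most $K$ of them, and the sensor transmits the parity of their outputs. All offsets are independent and continuous, so ties have probability zero. Let $n_1=\lfloor\epsilon N/(H+1)\rfloor$.

*2) Coarse estimate:* Use $n_1$ sensors at each level, with offsets uniform on $[0,D_i)$. For $z\in\Theta$, a level-$i$ bit differs from the bit that input $z$ would produce with probability $\mathrm E\operatorname{dist}(\bar x-z,2D_i\mathbb Z)/D_i$. This is within $1/D$ of
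$$e_i(z):=\operatorname{dist}(\theta-z,2D_i\mathbb Z)/D_i .$$
In a $D/100$-net of $\Theta$ with $O(K)$ points, some $z$ has $\max_ie_i(z)\le1/100$. If $|z-\theta|>D/8$, then the first level with $D_i\ge|z-\theta|$ has $e_i(z)\ge1/8$.

Let $c$ be the net point that minimizes the largest empirical disagreement rate over the levels. By Hoeffding's inequality, $|c-\theta|\le D/8$ except with probability $O(KH)e^{-\Omega(n_1)}$. This is smaller than every inverse power of $N$. The error of the final estimator is always polynomially bounded in $N$, so the exceptional event is negligible. From now on, condition on $c$ with $|c-\theta|\le D/8$, and use fresh sensors.

*3) Telescoping:* Let $S_i(z)=(-1)^{\lfloor z/D_i\rfloor}$ and $W_i=[c-D_i/2,c+D_i/2)$. Every Lipschitz function $\psi$ with $\psi(z+D_i)=-\psi(z)$ satisfies
$$\psi(z)=\frac12\int_{W_i}\psi'(t)S_i(z-t)\,dt. \tag{12}$$
This follows by direct integration for $z\in W_i$, and by antiperiodicity elsewhere.

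Let $\Lambda_i$ be the antiperiodic extension of $z-c$ from $W_i$. Put $\psi_0=\Lambda_0$ and $\psi_i=\Lambda_i-\Lambda_{i-1}$ for $i\ge1$. Because $D_i=3D_{i-1}$, (12) applies to $\psi_i$ at level $i$. Moreover, $\psi_i(c)=0$ and $\sum_i\psi_i(\bar x)=\Lambda_H(\bar x)=\bar x-c$.

For a level-$i$ sensor, let $t$ be the point of $U+D_i\mathbb Z$ in $W_i$. The transmitted bit determines
$$Y=\tfrac12[S_i(\bar x-t)-S_i(c-t)].$$
For a uniform offset, (12) shows that $D_i\psi_i'(t)Y$ has mean $\mathrm E\psi_i(\bar x)$.

*4) Levels $i\ge1$:* Average this statistic over $n_1$ sensors per level. We have $|\psi_i'|\le2$, and $\psi_i'(t)=0$ for $|t-c|<D_i/6$. Also, $Y=0$ if $|\bar x-c|<|t-c|$. Hence the statistic vanishes unless $|w|\ge D_i/6-D/8\ge D_i/8$. The total variance from these levels is at most
$$\frac4{n_1}\sum_{i\ge1}D_i^2\Pr\{|w|\ge D_i/8\}=O(1/n_1)=o(D/N).$$

*5) Level zero:* Use $N_0=\lfloor(1-3\epsilon)N\rfloor$ sensors, and put $d=D/N_0\to0$. Draw the $n$th offset uniformly from $[(n-1)d,nd)$. Then $d\sum_nY_n$ has mean $\mathrm E\psi_0(\bar x)$.

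Outside the event $|w|>\epsilon D$, whose probability is at most $(\epsilon D)^{-2}$, we have $Y_n=\mathbf 1\{x>t_n\}-\mathbf 1\{c>t_n\}$. With at most two exceptions, the $t_n$ range over disjoint intervals of length $d$ that avoid $c$. For these sensors, the difference of indicators has variance $\Pr\{x>t_n,\ x'\le t_n'\}$, where primes denote independent copies. Given $x$ and $x'$, the intervals for which this event is possible have total length at most $(x-x')_++2d$. Therefore
$$\operatorname{var}\Big(d\sum_nY_n\Big)\le d\,G(w)+O(d^2)+O\!\left(\frac1{\epsilon^2N}\right)\le(1+o(1))\frac{D}{\sqrt3N_0}.$$

*6) Tails:* Estimate $\mathrm E(x-\bar x)$ with at most $\epsilon N$ sensors on the tail cells of Lemma 2, with $A=\epsilon D$ and $\rho=O(\ln N/(\epsilon N))$. The estimate is $\sum_{\rm right}d_kb(k)-\sum_{\rm left}d_k(1-b(k))$. By the proof of that lemma, its mse is $O(\rho+1/N)=o(D/N)$.

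Adding $c$ and all these independent estimates gives an mse of at most
$$(1+o(1))\frac{L}{\sqrt3(K-2\epsilon)(1-3\epsilon)N}.$$
Let $\epsilon\to0$. □

### C. Proof of Proposition 3

By rescaling, assume $\mathbf C\preceq\mathbf I$.

*1) Achievability:* Write the parameter as $\lambda\boldsymbol\theta$ with $\boldsymbol\theta\in\Theta$. Fix $\epsilon>0$ and a design whose value in (8) is below $V+\epsilon$. By mixing in a small positive density, assume that every $g_j$ is positive.

For vectors $\mathbf v_j$ with $\sum_j\mathbf v_j\mathbf u_j^T=\mathbf I$ and numbers $\gamma_j\ge0$, put
$$\Phi(\mathbf v,\boldsymbol\gamma,\boldsymbol\theta)=\sum_j\frac{|\mathbf v_j|^2\gamma_j}{g_j(\mathbf u_j^T\boldsymbol\theta)}.$$
If $\gamma_j=G_P(\mathbf u_j)$ with $P\in\mathcal W_+$, the Gauss–Markov theorem gives $\min_{\mathbf v}\Phi=\operatorname{tr}\mathbf F_\nu^{-1}(\boldsymbol\theta,P)$.

Let $\Gamma_0$ be the set of nonnegative vectors dominated by $(G_P(\mathbf u_j))_j$ for some $P\in\mathcal W_+$, and let $\Gamma$ be its closure. By (2) and the concavity of $G$, the set $\Gamma$ is compact and convex, and it contains these vectors for all $P\in\mathcal W$. Also, $t\Gamma\subset\Gamma_0$ for $0<t<1$. Sion's theorem therefore gives, for each $\boldsymbol\theta\in\Theta$,
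$$\inf_{\mathbf v}\max_{\Gamma}\Phi=\max_{\Gamma}\inf_{\mathbf v}\Phi\le V+\epsilon .$$
By continuity of the $g_j$ and compactness of $\Theta$, there are $r_0>0$ and a measurable, finite-valued rule $\mathbf v(\cdot)$ such that
$$\max_{\boldsymbol\gamma\in\Gamma}\Phi(\mathbf v(\tilde{\boldsymbol\theta}),\boldsymbol\gamma,\boldsymbol\theta)\le V+2\epsilon\quad\text{whenever }\boldsymbol\theta\in\Theta,\ |\tilde{\boldsymbol\theta}-\boldsymbol\theta|\le r_0. \tag{13}$$

For each $j$, apply (3) to $\mathbf u_j^T\mathbf x$ on a separate group of sensors, with $A=1$ and $\rho=\sqrt{\lambda\ln N}/N$. Choose core cells of mass $1/((1-\epsilon)N)$ under $\lambda^{-1}g_j(t/\lambda)\,dt$, allowing the last cell to be smaller. Together the groups use at most $(1-\epsilon)N+o(N)$ sensors, and $d=O(\lambda/N)\to0$.

Apply Lemma 2 with $r=\sqrt\lambda$. Uniformly in $\boldsymbol\theta$ and $P$, the estimate $\hat m_j$ of $\lambda\mathbf u_j^T\boldsymbol\theta$ has squared bias $o(\lambda/N)$, and
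$$\operatorname{var}(\hat m_j)\le\frac{\lambda}{(1-\epsilon)N}\left[\frac{G_P(\mathbf u_j)}{g_j(\mathbf u_j^T\boldsymbol\theta)}+o(1)\right].$$

Use another $\lfloor\epsilon N/2\rfloor$ sensors to estimate the coordinates by Proposition 1. Dividing by $\lambda$ gives an independent estimate $\tilde{\boldsymbol\theta}$ with $\Pr\{|\tilde{\boldsymbol\theta}-\boldsymbol\theta|>r_0\}\to0$ uniformly.

The fusion center outputs $\sum_j\mathbf v_j(\tilde{\boldsymbol\theta})\hat m_j$. Given $\tilde{\boldsymbol\theta}$, its mse is always $O(\lambda/N)$, since $\mathbf v$ takes finitely many values. When $|\tilde{\boldsymbol\theta}-\boldsymbol\theta|\le r_0$, (13) bounds it by $\lambda(V+2\epsilon+o(1))/((1-\epsilon)N)$. Let $\epsilon\to0$.

*2) Converse:* Assume that $\mathbf 0$ is interior to $\Theta$. Fix $\eta\in(0,1/2)$ and take $\mathcal N$ from Lemma 4. For $P\in\mathcal N$, take $q$ from Lemma 3 and put $\mathbf s=-\nabla q/p$, which is bounded.

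The law $P_{\mathbf h}$ has pdf $p-\mathbf h^T\nabla q$. We have $\int q=1$, and $\int\mathbf x\,q=\mathbf 0$ because $\hat q$ is constant near the origin. Integration by parts shows that $P_{\mathbf h}$ has mean $\mathbf h$ and the same second moment matrix as $P$. By the divergence theorem,
$$P_{\mathbf h}\{\mathbf u^T\mathbf x>t\}=P\{\mathbf u^T\mathbf x>t\}+(\mathbf h^T\mathbf u)\,q_{\mathbf u}(t).$$
Hence a half-space $(\mathbf u,\tau)$ has FIM $\iota(\mathbf u,\tau-\mathbf u^T\mathbf c)\,\mathbf u\mathbf u^T$.

Let $\mathbf Z$ have a smooth radial pdf supported in $\eta\Theta$. Its one-dimensional marginal pdf $k$ is bounded and Lipschitz. For $\boldsymbol\theta\in(1-2\eta)\Theta$, take $\mathbf c=\lambda(\boldsymbol\theta+\mathbf Z)$ and $\delta=(\lambda/N)^{1/4}$. For large $N$, Lemma 1 applies on $\lambda\Theta$. By (9),
$$\begin{aligned}\mathrm E_{\mathbf Z}\,\iota(\mathbf u,\tau-\mathbf u^T\mathbf c)&=\frac1\lambda\int\iota(\mathbf u,t)\,k\!\left(\frac{\tau-t}\lambda-\mathbf u^T\boldsymbol\theta\right)dt\\&\le\frac{1+\eta}{\lambda}\,\frac{k(\tau/\lambda-\mathbf u^T\boldsymbol\theta)}{G_P(\mathbf u)}+O(\lambda^{-2}).\end{aligned}$$

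Now fix any network and estimator, with worst case mse $\mathcal E$. Let $(\mathbf u,\tau)$ be the half-space of a uniformly chosen sensor. Let $\mathbf F$ be the matrix of the random pair $(\mathbf u,k(\tau/\lambda-\cdot))$. Since $\delta^{-2}=o(N/\lambda)$, Lemma 1 gives, for large $N$,
$$\frac{N\mathcal E}\lambda\ge\frac{\operatorname{tr}[(\mathbf F(\boldsymbol\theta,P)+\epsilon_N\mathbf I)^{-1}]}{1+2\eta}\qquad\text{for all }\boldsymbol\theta\in(1-2\eta)\Theta,\ P\in\mathcal N .$$
Here $\epsilon_N\to0$ does not depend on the network.

A uniformly chosen coordinate direction, paired with the standard Gaussian pdf, has matrix at least $c_0\mathbf I$ on $\Theta\times\mathcal W_+$ for some $c_0>0$. Mix this pair into the previous one with relative weight $\epsilon_N/c_0$. The matrix $\mathbf F'$ of the mixture satisfies $\mathbf F+\epsilon_N\mathbf I\preceq(1+\epsilon_N/c_0)\mathbf F'$. Applying Lemma 4 to $\mathbf F'$ on $(1-2\eta)\Theta$ yields
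$$\liminf\frac{NR_N(\lambda\Theta)}{\lambda}\ge\frac{(1-2\eta)V(\Theta)}{(1+\eta)(1+2\eta)}.$$
Let $\eta\to0$. □

### D. Proof of Proposition 4

Put $\sigma=1$. Suppose that $P\in\mathcal W_+$ has $G_P=G_0$ in all the directions of a design. Suppose also that a law on $\Theta$ has marginal pdfs at most $m_0$ in those directions. Under this law, the mean of $\operatorname{tr}\mathbf F_\nu$ is at most $m_0/G_0$. Since $\operatorname{tr}\mathbf F^{-1}\ge M^2/\operatorname{tr}\mathbf F$,
$$\sup_{\boldsymbol\theta}\operatorname{tr}\mathbf F_\nu^{-1}\ge M^2G_0/m_0. \tag{14}$$

*1) Parts a) and b):* On each axis, take $g_j=1/(ML)$ over the range of that coordinate. Continuous extensions cost arbitrarily little extra mass. By (2), this gives the upper bound $M^2L/\sqrt3$. For a), apply (14) with independent uniform noise coordinates and the uniform law on the cube.

For b), we use Archimedes' theorem, as in the measure argument for the plank problem [15]. The uniform law on a sphere in $\mathbb R^3$, projected to $\mathbb R^M$, has uniform marginals in every direction. Radius $\sqrt3$ gives noise with covariance $\mathbf I$ and $G_0=1/\sqrt3$. Radius $L/2$ gives $m_0=1/L$. Now apply (14).

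*2) Part c):* It suffices to treat $[-1,1]^M$. For $\mathbf u$ uniform on the unit sphere, $u_1$ has pdf $c_M(1-t^2)^{(M-3)/2}$ and variance $1/M$, where
$$c_M=\frac{\Gamma(M/2)}{\sqrt\pi\,\Gamma((M-1)/2)}\le\sqrt{\frac M{2\pi}}.$$
A nonuniform pdf bounded by $c_M$ has variance greater than $1/(12c_M^2)$. So $c_M\sqrt{3/M}>1/2$ for $M\ge4$. Put $\xi=(c_M/2)(3/M)^{3/2}$. By convexity of $c_M/r$ as a function of $r^2$,
$$c_M/r+\xi(r^2-M/3)\ge c_M\sqrt{3/M}>1/2\qquad(r>0).$$

Let $k$ be a centered Gaussian pdf and $\zeta(r)=\mathrm E\,k(ru_1)$. The function $\zeta$ is nonincreasing, and tends to $c_M/r$ as $k$ narrows. By monotonicity, the convergence is uniform on $[0,\sqrt M]$ once both functions are capped at any fixed height. We can therefore fix $k$ so that
$$\min_{0\le r\le\sqrt M}\left[\zeta(r)+\xi(r^2-M/3)-\tfrac12\right]>0. \tag{15}$$

Give mass $\epsilon$ to a uniform direction with threshold pdf $k$. Give each coordinate axis the threshold density $(1-\epsilon)/(2M)+\epsilon\xi(t^2-1/3)$ on $[-1,1]$, which is positive for small $\epsilon$. The total mass is one. By (2), the resulting matrix is at least $\sqrt3[\mathbf I/(2M)+\epsilon\mathbf E(\boldsymbol\theta)]$, where
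$$\mathbf E(\boldsymbol\theta)=\mathrm E[k(\mathbf u^T\boldsymbol\theta)\mathbf u\mathbf u^T]+\operatorname{diag}\left(\xi(\theta_i^2-\tfrac13)-\tfrac1{2M}\right).$$
The trace of $\mathbf E(\boldsymbol\theta)$ is the bracket in (15) at $r=|\boldsymbol\theta|$. Uniformly on the cube,
$$\operatorname{tr}\left[(\mathbf I/(2M)+\epsilon\mathbf E)^{-1}\right]=2M^2-4M^2\epsilon\operatorname{tr}\mathbf E+O(\epsilon^2).$$
For small $\epsilon$, the maximum of this expression is below $2M^2$. Continuous extension of the densities and Lemma 4 give c).

*3) Part d):* Put $R=1$ and let $M\ge3$. Gaussian noise and the uniform law on the unit sphere give, by (14),
$$V\ge M^2/(\sqrt\pi c_M)\ge\sqrt2M^{3/2}.$$

For the upper bound, let $k$ be the centered Gaussian pdf of variance $a^2=M^{-1/2}$, and let $\mathbf z$ be a standard Gaussian vector. The random pair $(\mathbf z/|\mathbf z|,\ t\mapsto|\mathbf z|k(|\mathbf z|t))$ has matrix
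$$\mathbf F=\mathrm E[k(\mathbf z^T\boldsymbol\theta)\mathbf z\mathbf z^T/G_P(\mathbf z)]=\frac{\mathrm E[\mathbf y\mathbf y^T/G_P(\mathbf y)]}{\sqrt{2\pi(a^2+|\boldsymbol\theta|^2)}}.$$
Here $\mathbf y$ is centered Gaussian with covariance $\mathbf B$, whose eigenvalue along $\boldsymbol\theta$ is $a^2/(a^2+|\boldsymbol\theta|^2)\ge1/(1+\sqrt M)$ and whose other eigenvalues are one.

Since $\mathrm E[\mathbf B^{-1}\mathbf y\mathbf y^T]=\mathbf I$, the matrix Cauchy–Schwarz inequality gives
$$\operatorname{tr}\mathbf F^{-1}\le\sqrt{2\pi(1+a^2)}\ \mathrm E\left[|\mathbf B^{-1}\mathbf y|^2G_P(\mathbf y)\right].$$
We have $\mathrm E(|\mathbf B^{-1}\mathbf y|^2-M)^2=O(M)$, and $\mathrm E\,G_P^2(\mathbf y)\le M/3$ by (2). Also,
$$\mathrm E\,G_P(\mathbf y)\le\frac{\mathrm E|\mathbf w-\mathbf w'|}{\sqrt{2\pi}}\le\sqrt{M/\pi}.$$
So the expectation above is at most $M^{3/2}/\sqrt\pi+O(M)$, uniformly in $\boldsymbol\theta$ and $P$. Lemma 4 completes the proof. □
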